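\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumpt}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\fone}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\fr}[1]{\|#1\|_{F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Hypergraphical Dynamic Topic Modeling}
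\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Ye, Nie and Qu recently introduced a dynamic topic model that treats word occurrence and word repetition separately. They showed that projected gradient descent converges linearly to a small neighborhood of the true parameters. Their analysis rests on five regularity conditions along the trajectory and on separation conditions that keep topic labels aligned over time.
We give a short proof of this result from two observations. An exact identity writes the gradient of the repetition likelihood as a term with nonnegative curvature plus a bounded Schur multiple of the noise at the truth. Moreover, the temporal penalty is dominated by the noise for every data set, so the labels never have to be tracked.
Of the five conditions we retain only restricted strong convexity of the bilinear factorization, in a form that the contraction itself forces. The proof also gives a constant step size, removes the temporal drift terms, and saves a logarithmic factor.
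\end{abstract}

\section{Introduction}

Topic models describe a collection of documents through a few latent word profiles and the proportions in which each document mixes them. The classical models \citep{hofmann1999,blei2003} and their dynamic extension \citep{blei2006} draw word counts from a multinomial distribution, and spectral estimators for the static case have finite-sample guarantees \citep{arora2012,klopp2023,ke2024}. \citet{gao2026} proposed a model in which a Bernoulli layer selects the words of a document and a multinomial layer distributes repetitions among the selected words. They fit it by projected gradient descent (PGD) with a temporal penalty. Their main result, given in deterministic and probabilistic form as their Theorems 4.1 and 4.2, is that PGD contracts linearly down to the statistical error.

Two features complicate the analysis. The repetition likelihood is normalized over a random set of words, so it is nonconvex even before the parameters are factorized. In addition, the algorithm permutes the topic labels after every step. For the first difficulty, \citet{gao2026} assume (i) restricted strong convexity (RSC) in the bilinear directions, (ii) a non-alignment condition, (iii) self-normalized concentration along an interpolation path, (iv) an energy-capture condition for the Bernoulli mask, and (v) positive effective curvature. For the second, they impose separation conditions under which the computed labels agree with the oracle labels at every iteration.

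We show that both difficulties can be bypassed. The repetition likelihood does not change when a document's intensity vector is rescaled. We therefore compare the current vector with the multiple of the true vector that has the same mass on the observed words. The gradient then splits \emph{exactly} into a term whose inner product with the error is a sum of squares, and an entrywise multiple of the gradient at the truth. A geometric series shows that this multiplication is bounded in operator norm. As for the labels, they affect a step only through the penalty. The Bernoulli score has all its entries at least one in absolute value, and this makes the noise dominate the penalty under any labeling.

The surrounding argument is the standard one for factored gradient methods \citep{chen2015,wang2017,ma2020}. \citet{cui2026} give a recent general framework, which takes local curvature of the loss and uniform control of the gradient noise as inputs. Our treatment of the Bernoulli mask follows an idea from matrix completion, where the sampling error on low-rank matrices is bounded by the operator norm of the centered mask \citep{bhojanapalli2014,chen2019}. The properties of Schur multipliers that we use are classical \citep{bennett1977} and are proved below. Applying the matrix Bernstein inequality after conditioning is also the strategy described by \citet{gao2026}.

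Our contribution has two parts. First, we prove both convergence theorems without conditions (ii)--(v), without a Taylor expansion of the repetition likelihood, and without an alignment argument. The deterministic proof is elementary, and the probabilistic one cites only the matrix Bernstein inequality. Second, we show that the one remaining condition is necessary for the contraction, and we verify it for models with enough anchor documents and anchor words.

The main text of \citet{gao2026} states conditions (i)--(v) informally. The formal versions and the proofs are in a supplement to which we have not had access, so our description of their argument relies on the main text. We state our own version of (i) precisely, and Section~\ref{Sec:Scope} explains why this loses no generality.

Section~\ref{Sec:Method} recalls the model and the algorithm, Section~\ref{Sec:Theory} states the results, and Section~\ref{Sec:Conclusion} concludes. The appendices contain all proofs.

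\section{Dynamic Topic Modeling}\label{Sec:Method}

This section recalls the setting of \citet{gao2026}. We write $\circ$ for the entrywise product and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product. Rows of a matrix are denoted by the corresponding lower-case letter.

\subsection{Model Specification}

There are $T$ time windows, $p$ words, and a fixed number $K$ of topics. Window $t$ contains $n_t$ documents, and $n=\sum_t n_t$. A parameter $\theta=(W_t,P_t,A_t)_{t\le T}$ is \emph{feasible} if its blocks lie in the convex sets
\begin{gather*}
\cc_{W_t}=\{W\in[0,1]^{n_t\times K}: W\fone=\fone\},\qquad
\cc_P=[l_p,u_p]^{p\times K},\\
\cc_A=\{A\in[l_a,u_a]^{p\times K}: A^\top\fone=p\fone\},
\end{gather*}
where $0<l_p<u_p<1$ and $0<l_a<1<u_a$ are constants. Put $Q_t=W_tP_t^\top$ and $\Lambda_t=W_tA_t^\top$. The entries of these matrices lie in $[l_p,u_p]$ and $[l_a,u_a]$ respectively, and each row of $\Lambda_t$ sums to $p$.

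The true parameter $\theta^*$ is feasible, and the documents are independent. Document $(t,i)$ has an activation vector $e_{ti}\in\{0,1\}^p$ with independent Bernoulli$(q^*_{tij})$ entries. Its total repetition count is
\[
s_{ti}=\rho_{ti}\sum\nolimits_j e_{tij},\qquad 0<\underline\rho\le\rho_{ti}\le\bar\rho ,
\]
for constants $\underline\rho$ and $\bar\rho$. Given $(e_{ti},s_{ti})$, the repetition vector $r_{ti}$ is multinomial with $s_{ti}$ trials and probabilities $e_{tij}\lambda^*_{tij}/\ip{e_{ti}}{\lambda^*_{ti}}$. We allow empty documents, for which $r_{ti}=0$.

\subsection{Projected Gradient Descent Algorithm}

The gradients of the negative log-likelihood in $Q_t$ and $\Lambda_t$ have entries
\begin{equation}\label{Equ:Gradients}
(\Sigma_{Q_t})_{ij}=\frac{q_{tij}-e_{tij}}{q_{tij}(1-q_{tij})},\qquad
(\Sigma_{\Lambda_t})_{ij}=\frac{s_{ti}e_{tij}}{\ip{e_{ti}}{\lambda_{ti}}}-\frac{r_{tij}}{\lambda_{tij}},
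\end{equation}
where the row of $\Sigma_{\Lambda_t}$ belonging to an empty document is zero. We stack the two layers as
\[
Z_t=\begin{pmatrix}P_t\\A_t\end{pmatrix},\qquad
\Sigma_t=(\Sigma_{Q_t},\Sigma_{\Lambda_t}),\qquad
V_t=\begin{pmatrix}\tau_P(P_t-\bar P)\\ \tau_A(A_t-\bar A)\end{pmatrix},
\]
where bars denote averages over $t$. The search direction $G=G(\theta)$ has blocks
\[
G_{W_t}=\Sigma_tZ_t,\qquad G_{Z_t}=\Sigma_t^\top W_t+V_t .
\]
Let $\kappa_{W_t}=\op{P_t^*}^2+\op{A_t^*}^2$ and $\kappa_{Z_t}=\op{W_t^*}^2$. With the step sizes of their Theorem 4.1, Algorithm 1 of \citet{gao2026} performs the updates
\begin{equation}\label{Equ:PGD}
W_t\leftarrow\Pi_{\cc_{W_t}}\big(W_t-\eta_0\kappa_{W_t}^{-1}G_{W_t}\big),\qquad
Z_t\leftarrow\Pi_{\cc_P\times\cc_A}\big(Z_t-\eta_0\kappa_{Z_t}^{-1}G_{Z_t}\big),
\end{equation}
where $\Pi$ is Euclidean projection. It then applies a common column permutation to $(W_t,Z_t)$ in each window, chosen to match the preceding window. Our results hold for \emph{any} choice of these permutations. We write $\theta^+$ for the outcome of one full iteration from $\theta$, and $\hat\theta^{(\ell)}$ for the iterates.

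The penalty weights are fixed constants in \citet[Section 3.2]{gao2026}. We need only $0\le\tau_P,\tau_A\le\bar\tau\min_t\sqrt{n_t}$ for a constant $\bar\tau$.

\section{Theoretical Properties}\label{Sec:Theory}

Throughout, the \emph{model constants} are $K,l_p,u_p,l_a,u_a,\underline\rho,\bar\rho,\bar\tau$. The letters $c$ and $C$ denote positive numbers that depend only on the model constants and may change between occurrences.

\subsection{Regularity Assumptions}

The error metric of \citet{gao2026} is
\[
\ce(\theta)=\sum_{t=1}^T\ce_t(\theta),\qquad
\ce_t(\theta)=\min_{R}\big\{\kappa_{W_t}\fr{W_tR-W_t^*}^2+\kappa_{Z_t}\fr{Z_tR-Z_t^*}^2\big\},
\]
where $R$ ranges over the $K\times K$ permutation matrices. The basin $\cb_r$ is the set of feasible $\theta$ with $\ce(\theta)\le r$. Radii are measured against
\[
\omega=\min_t\min\big\{\op{W_t^*}^2\op{P_t^*}^2,\ \op{W_t^*}^2\op{A_t^*}^2\big\}.
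\]

Let $\Xi_{Q_t}$ and $\Xi_{\Lambda_t}$ be the matrices \eqref{Equ:Gradients} evaluated at $\theta^*$. They have mean zero, so the population gradients vanish at $\theta^*$, and the noise level of \citet{gao2026} is
\[
\cn=\sum_{t=1}^T\cn_t,\qquad \cn_t=\op{\Xi_{Q_t}}^2+\op{\Xi_{\Lambda_t}}^2 .
\]
We also use the error in the matrix products,
\[
D_t=W_tZ_t^\top-W_t^*Z_t^{*\top}=(Q_t-Q_t^*,\ \Lambda_t-\Lambda_t^*),\qquad
\cd(\theta)=\sum_{t=1}^T\fr{D_t}^2 .
\]

No regularity has to be assumed about the likelihood. The following proposition takes the place of conditions (ii)--(v), and it holds on the entire feasible region.

\begin{prop}[Curvature and smoothness]\label{Prop:Key}
For every realization of the data, every feasible $\theta$ and every $t$,
\[
\ip{\Sigma_t}{D_t}\ge c\fr{D_t}^2-C\cn_t,\qquad
\op{\Sigma_t}^2\le C\big(\fr{D_t}^2+\cn_t\big).
\]
\end{prop}

What remains is condition (i), which allows one to pass from the products to their factors. We need it only after summing over the windows, and only up to a tolerance $\cn$.

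\begin{assumpt}[Bilinear RSC]\label{Assumpt:RSC}
There is a constant $\mu>0$ such that every iterate $\theta=\hat\theta^{(\ell)}$ lying in $\cb_{r_0}$ satisfies
\begin{equation}\label{Equ:RSC}
\mu\,\ce(\theta)\le\cd(\theta)+\cn .
\end{equation}
\end{assumpt}

\subsection{Main Results}

\begin{thm}[Deterministic local convergence]\label{Thm:Det}
There are $\tilde r_0^\dagger,\eta_0^\dagger,\psi_0,c_\Sigma>0$, depending only on $\mu$ and the model constants, with the following property. Suppose that $\hat\theta^{(0)}\in\cb_{r_0}$, that Assumption~\ref{Assumpt:RSC} holds, and that $r_0$, $\eta_0$ and a number $\ci$ satisfy
\[
0<r_0<r_0^\dagger:=\tilde r_0^\dagger\omega,\qquad 0<\eta_0<\eta_0^\dagger,\qquad c_\Sigma\cn\le\ci\le\psi_0r_0 .
\]
Then, for all $\ell\ge0$, we have $\hat\theta^{(\ell)}\in\cb_{r_0}$ and
\begin{equation}\label{Equ:Main}
\ce(\hat\theta^{(\ell)})\le(1-\eta_0\psi_0)^\ell\,\ce(\hat\theta^{(0)})
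+\psi_0^{-1}\big(1-(1-\eta_0\psi_0)^\ell\big)\,\ci .
\end{equation}
\end{thm}

The conclusion of Theorem 4.1 of \citet{gao2026} is the case $\ci=c_\Sigma\cn+c_P\ct_P+c_A\ct_A$, where
\[
\ct_P=\sum_t\op{W_t^*}^{-2}\fr{P_t^*-\bar P^*}^2,\qquad
\ct_A=\sum_t\op{W_t^*}^{-2}\fr{A_t^*-\bar A^*}^2
\]
measure temporal drift. Here any $c_P,c_A\ge0$ are admissible, including zero. The step-size bound does not depend on the dimensions or on the data. We do not use their separation bound (4.2), and we need no identifiability or non-degeneracy condition beyond Assumption~\ref{Assumpt:RSC}.

\begin{thm}[Probabilistic local convergence]\label{Thm:Prob}
Suppose that $\min_tn_t\ge c_nn$ for a constant $c_n>0$. Let $\delta\in(0,1)$ and $L=\log((n+p)/\delta)$. There are $\psi_1,\psi_2>0$, depending only on $c_n$, $\mu$ and the model constants, with the following property. If $0<r_0<r_0^\dagger$, $0<\eta_0<\eta_0^\dagger$ and
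\begin{equation}\label{Equ:SNR}
\psi_1\max\{n,p\}L\le\psi_0\psi_2\,np\,\frac{r_0}{r_0^\dagger},
\end{equation}
then, with probability at least $1-\delta$, every trajectory that starts in $\cb_{r_0}$ and satisfies Assumption~\ref{Assumpt:RSC} stays in $\cb_{r_0}$ and obeys \eqref{Equ:Main} with $\ci=\psi_1\max\{n,p\}L$.
\end{thm}

Theorem 4.2 of \citet{gao2026} has $L^2$ in place of $L$ in both the hypothesis and the conclusion. Since $L\ge\log2$, that version follows on replacing $\psi_1$ by $\psi_1/\log 2$. Their Corollary 4.1 improves in the same way.

\begin{cor}\label{Cor:Blocks}
On the event of Theorem~\ref{Thm:Prob}, every limit point $\hat\theta$ of such a trajectory admits permutation matrices $R_t$ for which each of
\[
n_t^{-1/2}\fr{\hat W_tR_t-W_t^*},\qquad p^{-1/2}\fr{\hat P_tR_t-P_t^*},\qquad p^{-1/2}\fr{\hat A_tR_t-A_t^*}
\]
is at most $\big(K\psi_1\max\{n,p\}L/(\psi_0n_tp)\big)^{1/2}$.
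\end{cor}

\subsection{Scope of the RSC Assumption}\label{Sec:Scope}

The results of this subsection are not used in proving the theorems. Given $\theta$, relabel the columns of each $(W_t^*,Z_t^*)$ so that $R=I$ attains the minimum in $\ce_t(\theta)$. Then write $\Delta=\theta-\theta^*$, with blocks $\Delta_{W_t}$ and $\Delta_{Z_t}$. This relabeling preserves feasibility and changes none of $Q_t^*$, $\Lambda_t^*$, $\kappa_{W_t}$, $\kappa_{Z_t}$, $\cn_t$.

\begin{prop}\label{Prop:Scope}
Let $\nu>0$ and let $\theta$ be feasible. Each of the following implies \eqref{Equ:RSC}, with $\mu$ depending only on $\nu$ and the model constants.
\begin{enumerate}[label=(\alph*)]
\item \emph{RSC of the bilinear map:} $\ce(\theta)\le\nu\omega/4$ and
\begin{equation}\label{Equ:Linearized}
\sum\nolimits_t\fr{\Delta_{W_t}Z_t^{*\top}+W_t^*\Delta_{Z_t}^\top}^2\ge\nu\,\ce(\theta).
\end{equation}
\item \emph{RSC of the empirical objective:} $\ip{G(\theta)-G(\theta^*)}{\Delta}\ge\nu\,\ce(\theta)$.
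\item \emph{One-step contraction:} for some $\eta_0>0$,
\[
\ce(\theta^+)\le(1-\eta_0\nu)\,\ce(\theta)+\eta_0\nu^{-1}(\cn+\ct_P+\ct_A).
\]
\end{enumerate}
\end{prop}

Parts (a) and (b) cover the two usual ways to formalize condition (i). In particular, separate RSC inequalities for $(W_t,P_t)$ and $(W_t,A_t)$ add up to \eqref{Equ:Linearized}.

Part (c) makes the comparison independent of the wording of (i)--(v). Conditions imposed along a trajectory in the basin are inherited by each of its tails. The conclusion of Theorem 4.1 of \citet{gao2026}, applied for one step to the tail starting at $\hat\theta^{(\ell)}$, gives (c) at that iterate. Hence any such conditions under which their theorem holds imply Assumption~\ref{Assumpt:RSC}. This includes models with inactive topics.

The assumption can also be verified from the true parameter alone.

\begin{prop}\label{Prop:Anchor}
Let $\zeta>0$. Suppose that, for all $t$ and $k$, there are at least $\zeta n_t$ documents with $w^*_{tik}=1$, and at least $\zeta p$ words with $p^*_{tjk}\ge l_p+\zeta$ and $p^*_{tjk'}=l_p$ for all $k'\ne k$. Then \eqref{Equ:Linearized} holds at every feasible $\theta$, with $\nu$ depending only on $\zeta$ and the model constants.
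\end{prop}

For these models, Theorems~\ref{Thm:Det} and~\ref{Thm:Prob} hold with no assumption on the trajectory, once $\tilde r_0^\dagger\le\nu/4$. Proposition~\ref{Prop:Anchor} is a quantitative form of the anchor argument for nonnegative factorizations \citep{donoho2003,arora2012}. See \citet{vuthanh2022} for the shift by the lower bound of the box, and \citet{krone2021} for the related notion of infinitesimal rigidity.

\section{Conclusion}\label{Sec:Conclusion}

Local convergence of PGD in the hypergraphical topic model follows from an exact decomposition of the gradient and one step of the standard distance recursion. The only substantive hypothesis on the trajectory is stability of the factorization.

The argument has two limits. Our constants grow exponentially in $K$, which is fixed here as in \citet{gao2026}. Also, since the penalty is treated as noise, the proof cannot detect a gain from pooling windows with weights much larger than $\sqrt{n_t}$. Quantifying that gain would be a natural next step.

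\appendix

\section{Proofs of the Main Results}\label{Sec:Proofs}

Testing against the all-ones vector for the lower bounds, we see that every feasible parameter satisfies
\begin{equation}\label{Equ:Sizes}
\begin{gathered}
n_t/K\le\op{W_t}^2\le\fr{W_t}^2\le n_t,\\
\op{P_t}^2\ge l_p^2pK,\qquad \op{A_t}^2\ge pK,\qquad \fr{Z_t}^2\le Cp .
\end{gathered}
\end{equation}
In particular, $p\le\kappa_{W_t}\le Cp$ and $n_t/K\le\kappa_{Z_t}\le n_t$.

\subsection{Proof of Theorem~\ref{Thm:Det}}

Fix a feasible $\theta$ and define $\Delta$ as in Section~\ref{Sec:Scope}. Write $\ce=\ce(\theta)$ and $S=\cd(\theta)+\cn$, and let
\[
\|G\|_*^2=\sum\nolimits_t\big(\kappa_{W_t}^{-1}\fr{G_{W_t}}^2+\kappa_{Z_t}^{-1}\fr{G_{Z_t}}^2\big).
\]
The projections in \eqref{Equ:PGD} are nonexpansive and fix the relabeled truth, and the subsequent permutations do not change the error. Therefore
\begin{equation}\label{Equ:Step}
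\ce(\theta^+)\le\ce-2\eta_0\ip{G}{\Delta}+\eta_0^2\|G\|_*^2 .
\end{equation}

\paragraph{Step 1: size of the search direction.}
Each entry of $\Xi_{Q_t}$ is $-1/q^*_{tij}$ or $1/(1-q^*_{tij})$. Every row thus has norm at least $\sqrt p$, so $\cn_t\ge p$. The entries of $V_t$ are at most $u_a\bar\tau\sqrt{n_t}$ in absolute value, whatever the labels are. Hence
\begin{equation}\label{Equ:Penalty}
\kappa_{Z_t}^{-1}\fr{V_t}^2\le Cp\le C\cn_t .
\end{equation}
By \eqref{Equ:Sizes}, \eqref{Equ:Penalty} and Proposition~\ref{Prop:Key},
\begin{equation}\label{Equ:GradSize}
\|G\|_*^2\le C\sum\nolimits_t\big(\op{\Sigma_t}^2+\cn_t\big)\le C_1S .
\end{equation}

\paragraph{Step 2: correlation with the error.}
Since $\Delta_{W_t}Z_t^\top+W_t\Delta_{Z_t}^\top=D_t+\Delta_{W_t}\Delta_{Z_t}^\top$, we have
\[
\ip{G}{\Delta}=\sum\nolimits_t\big\{\ip{\Sigma_t}{D_t}+\ip{\Sigma_t\Delta_{Z_t}}{\Delta_{W_t}}+\ip{V_t}{\Delta_{Z_t}}\big\}.
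\]
Because $\omega\le\kappa_{W_t}\kappa_{Z_t}$,
\begin{equation}\label{Equ:Cross}
\fr{\Delta_{W_t}}\fr{\Delta_{Z_t}}\le\frac{\ce_t}{\sqrt{\kappa_{W_t}\kappa_{Z_t}}}\le\sqrt{\ce/\omega}\,\sqrt{\ce_t}.
\end{equation}
So the second term in braces is at most $\op{\Sigma_t}\sqrt{\ce/\omega}\sqrt{\ce_t}$ in absolute value. By \eqref{Equ:Penalty}, the third is at most $C\sqrt{\cn_t\ce_t}$ in absolute value. Proposition~\ref{Prop:Key} and the Cauchy--Schwarz inequality over $t$ now give
\begin{equation}\label{Equ:Corr}
\ip{G}{\Delta}\ge c_1S-C_1\big(\cn+\sqrt{\ce/\omega}\,\sqrt{S\ce}+\sqrt{\cn\ce}\big),
\end{equation}
after enlarging $C_1$ if necessary. Both $c_1$ and $C_1$ depend only on the model constants.

\paragraph{Step 3: contraction.}
Set
\[
\tilde r_0^\dagger=\mu\Big(\frac{c_1}{8C_1}\Big)^2,\qquad
\psi_0=c_1\mu,\qquad
\eta_0^\dagger=\min\Big\{\frac{c_1}{2C_1},\frac1{\psi_0}\Big\},\qquad
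c_\Sigma=2C_1+\frac{4C_1^2}{c_1\mu}.
\]
Let $\theta$ be an iterate in $\cb_{r_0}$. Then $\ce/\omega\le\tilde r_0^\dagger$, and $\ce\le S/\mu$ by Assumption~\ref{Assumpt:RSC}. Consequently,
\[
C_1\sqrt{\ce/\omega}\,\sqrt{S\ce}\le\frac{c_1}{8}S,\qquad
C_1\sqrt{\cn\ce}\le\frac{c_1}{8}S+\frac{2C_1^2}{c_1\mu}\cn ,
\]
and \eqref{Equ:Corr} yields $2\ip{G}{\Delta}\ge\frac32c_1S-c_\Sigma\cn$. Inserting this and \eqref{Equ:GradSize} into \eqref{Equ:Step}, we obtain
\[
\ce(\theta^+)\le\ce-\eta_0c_1S+\eta_0c_\Sigma\cn\le(1-\eta_0\psi_0)\,\ce+\eta_0\ci .
\]
The right side is at most $r_0$ because $\ci\le\psi_0r_0$. By induction all iterates lie in $\cb_{r_0}$, and iterating the inequality gives \eqref{Equ:Main}. \qed

\subsection{Proofs of Theorem~\ref{Thm:Prob} and Corollary~\ref{Cor:Blocks}}

We apply Lemma~\ref{Lem:Bernstein} to both noise matrices of a window, omitting the index $t$ from them. Let $\mathbf u_i\in\br^{n_t}$ and $\mathbf v_j\in\br^p$ be the coordinate vectors.

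The matrix $\Xi_Q$ is the sum of the independent centered matrices $(\Xi_Q)_{ij}\mathbf u_i\mathbf v_j^\top$. The lemma applies with $B\le C$ and $v\le C\max\{n,p\}$.

For $\Xi_\Lambda$, condition on all pairs $(e_i,s_i)$ and put $m_i^*=\ip{e_i}{\lambda_i^*}$. The vector $r_i$ counts $s_i$ independent draws $J$ with $\mathbb P(J=j)=e_{ij}\lambda_{ij}^*/m_i^*$. To each draw attach the matrix $Y=\mathbf u_i\mathbf v_J^\top/\lambda^*_{iJ}$. Then $\Xi_\Lambda=\sum(\mathbb EY-Y)$, summed over all draws of all documents, and each summand has norm at most $2/l_a$. The matrices $\sum\mathbb EYY^\top$ and $\sum\mathbb EY^\top Y$ are diagonal. Their diagonal entries are the row sums and the column sums of the numbers
\[
\frac{s_ie_{ij}}{m_i^*\lambda_{ij}^*}\le\frac{\bar\rho}{l_a^2},
\]
where empty documents contribute zero. Centering decreases both second moments in the semidefinite order. Hence again $B\le C$ and $v\le C\max\{n,p\}$, uniformly in the conditioning.

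Since $T\le1/c_n$ and $L\ge\log2$, a union bound over the $2T$ matrices shows that, with probability at least $1-\delta$,
\[
\cn\le C_2\big(\max\{n,p\}L+L^2\big),
\]
where $C_2$ depends only on $c_n$ and the model constants.

Take $\psi_2=\tilde r_0^\dagger l_p^2c_n$ and $\psi_1=\max\{2c_\Sigma C_2,\psi_0\psi_2\}$. Then \eqref{Equ:SNR} implies $L\le\min\{n,p\}$, and so $c_\Sigma\cn\le\psi_1\max\{n,p\}L=\ci$. By \eqref{Equ:Sizes} we have $r_0^\dagger\ge\psi_2np$, so \eqref{Equ:SNR} also gives $\ci\le\psi_0r_0$. Theorem~\ref{Thm:Det} now applies, which proves Theorem~\ref{Thm:Prob}.

By continuity of $\ce$, every limit point satisfies $\ce(\hat\theta)\le\ci/\psi_0$. The corollary follows from $\kappa_{W_t}\ge p$ and $\kappa_{Z_t}\ge n_t/K$. \qed

\section{Proofs of the Technical Results}

\subsection{Proof of Proposition~\ref{Prop:Key}}

We omit the index $t$, and write $\xi=\sqrt{\cn_t}$, $D=(D_Q,D_\Lambda)$ and $E=(e_{ij})$. We shall use the inequality
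\begin{equation}\label{Equ:Rank}
|\ip{X}{F}|\le\sqrt{2K}\,\op{X}\fr{F}\qquad\text{whenever }\operatorname{rank}F\le2K .
\end{equation}

\paragraph{The occurrence layer.}
As a function of $q_{ij}$, an entry of $\Sigma_Q$ is $-1/q_{ij}$ or $1/(1-q_{ij})$. Both have derivative between $1$ and $C$ on $[l_p,u_p]$. Hence
\begin{equation}\label{Equ:Bernoulli}
\ip{\Sigma_Q-\Xi_Q}{D_Q}\ge\fr{D_Q}^2,\qquad \fr{\Sigma_Q-\Xi_Q}\le C\fr{D_Q}.
\end{equation}

\paragraph{An identity for the repetition layer.}
Set
\[
\beta_i=\frac{s_i}{\ip{e_i}{\lambda_i}},\qquad
\gamma_i=\frac{\ip{e_i}{\lambda_i}}{\ip{e_i}{\lambda_i^*}},\qquad
h_i=\lambda_i-\gamma_i\lambda_i^*,
\]
with $\beta_i=\gamma_i=1$ for an empty document. Then $\beta_i,\gamma_i\in[c,C]$ and $\ip{e_i}{h_i}=0$. The matrix $H=WA^\top-\diag(\gamma)W^*A^{*\top}$ with rows $h_i$ has rank at most $2K$. By \eqref{Equ:Gradients},
\[
(\Sigma_\Lambda)_{ij}=\beta_ie_{ij}-\frac{r_{ij}}{\lambda_{ij}},\qquad
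(\Xi_\Lambda)_{ij}=\beta_i\gamma_ie_{ij}-\frac{r_{ij}}{\lambda^*_{ij}} .
\]
Eliminating $r_{ij}$ gives
\begin{equation}\label{Equ:Identity}
\Sigma_\Lambda=U+\tilde\Xi,\qquad
u_{ij}=\frac{\beta_ie_{ij}h_{ij}}{\lambda_{ij}},\qquad
\tilde\Xi_{ij}=\frac{\lambda_{ij}^*}{\lambda_{ij}}(\Xi_\Lambda)_{ij}.
\end{equation}
By the two parts of Lemma~\ref{Lem:Schur}, $\op{\tilde\Xi}\le C\xi$.

\paragraph{Comparison of $H$ with $D_\Lambda$.}
Row $i$ of $D_\Lambda$ is $d_i=h_i+(\gamma_i-1)\lambda_i^*$. Pairing with $\fone$, and using that $\lambda_i$ and $\lambda_i^*$ both sum to $p$, gives $|\gamma_i-1|\sqrt p\le\|h_i\|_2$. Pairing with $e_i$, and using $\ip{e_i}{\lambda_i^*}\ge l_a\|e_i\|_2^2$, gives $|\gamma_i-1|\,\|e_i\|_2\le\|d_i\|_2/l_a$. Therefore
\begin{equation}\label{Equ:Compare}
\fr{D_\Lambda}\le(1+u_a)\fr{H},\qquad
\fr{U}\le C\fr{E\circ H}\le C\fr{D_\Lambda}.
\end{equation}
Together with \eqref{Equ:Bernoulli} and \eqref{Equ:Identity}, this gives $\op{\Sigma}\le C(\fr{D}+\xi)$, which is the second claim.

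\paragraph{Curvature.}
We have $d_i=\gamma_i^{-1}h_i+(1-\gamma_i^{-1})\lambda_i$ and $\ip{u_i}{\lambda_i}=\beta_i\ip{e_i}{h_i}=0$. Hence
\[
\ip{U}{D_\Lambda}=\sum_{i,j}\frac{\beta_ie_{ij}h_{ij}^2}{\gamma_i\lambda_{ij}}\ge c\,\ip{E\circ H}{H}.
\]
To remove the mask $E$, observe that
\[
(E-Q^*)\circ H=-\Xi_Q\circ Q^*\circ(\fone\fone^\top-Q^*)\circ H .
\]
Each of the last three factors is a sum of at most $2K$ outer products of vectors with entries bounded by $C$. Lemma~\ref{Lem:Schur}(a) therefore gives $\op{(E-Q^*)\circ H}\le C\xi$. By \eqref{Equ:Rank} and \eqref{Equ:Compare},
\[
\ip{E\circ H}{H}\ge l_p\fr{H}^2-C\xi\fr{H}\ge\tfrac12l_p\fr{H}^2-C\xi^2\ge c\fr{D_\Lambda}^2-C\xi^2 .
\]
Finally, $D_Q$ and $D_\Lambda$ have rank at most $2K$, so \eqref{Equ:Rank} gives $|\ip{\Xi_Q}{D_Q}|+|\ip{\tilde\Xi}{D_\Lambda}|\le C\xi\fr{D}$. Adding the two layers,
\[
\ip{\Sigma}{D}\ge c\fr{D}^2-C\xi\fr{D}-C\xi^2 ,
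\]
and the first claim follows from Young's inequality. \qed

\subsection{Proof of Proposition~\ref{Prop:Scope}}

We keep the notation of Appendix~\ref{Sec:Proofs}. The bounds \eqref{Equ:GradSize} and \eqref{Equ:Cross} hold at every feasible point.

(a) The $t$-th matrix in \eqref{Equ:Linearized} equals $D_t-\Delta_{W_t}\Delta_{Z_t}^\top$. By \eqref{Equ:Cross},
\[
\sqrt{\cd(\theta)}\ge\big(\sqrt\nu-\sqrt{\ce/\omega}\big)\sqrt{\ce}\ge\tfrac12\sqrt{\nu\ce}.
\]

(b) Applying \eqref{Equ:GradSize} at $\theta$ and at $\theta^*$ gives
\[
\nu\ce\le\big(\|G(\theta)\|_*+\|G(\theta^*)\|_*\big)\sqrt\ce\le2\sqrt{C_1S\ce}.
\]

(c) The quantity $\sqrt{\ce}$ is the distance, in the $\kappa$-weighted norm, from $\theta$ to the set of relabelings of $\theta^*$. The update \eqref{Equ:PGD} moves $\theta$ by at most $\eta_0\|G\|_*$ in that norm. Hence $\ce(\theta^+)\ge\ce-2\eta_0\sqrt{C_1S\ce}$. Moreover, $\ct_P+\ct_A\le CTp\le C\cn$ by \eqref{Equ:Sizes} and $\cn_t\ge p$. So (c) implies
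\[
\nu\ce\le2\sqrt{C_1S\ce}+C\nu^{-1}S,
\]
and Young's inequality gives $\ce\le C\nu^{-2}S$. \qed

\subsection{Proof of Proposition~\ref{Prop:Anchor}}

Omit $t$, and let constants depend on $\zeta$ as well. Let $I_k$ and $J_k$ be the sets of anchor documents and anchor words of topic $k$, and put $M=\Delta_WZ^{*\top}+W^*\Delta_Z^\top$. Let $\Delta_P$ consist of the first $p$ rows of $\Delta_Z$. The rows of $\Delta_W$ sum to zero, so for every $i$ and every $j\in J_m$,
\begin{equation}\label{Equ:AnchorWord}
M_{ij}=(p^*_{jm}-l_p)(\Delta_W)_{im}+(W^*\Delta_P^\top)_{ij}.
\end{equation}

If $i\in I_k$ with $k\ne m$, both terms on the right are nonnegative, because $(\Delta_W)_{im}=w_{im}$ and $(W^*\Delta_P^\top)_{ij}=p_{jk}-l_p$. Thus $M_{ij}\ge\zeta(\Delta_W)_{im}\ge0$. Squaring, summing, and using the zero row sums again, we get
\[
p\sum\nolimits_k\sum\nolimits_{i\in I_k}\|(\Delta_W)_{i\cdot}\|_2^2\le C\fr{M}^2 .
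\]
For $i\in I_k$, row $i$ of $M$, written as a column, is $Z^*(\Delta_W)_{i\cdot}^\top+(\Delta_Z)_{\cdot k}$. Since $\op{Z^*}^2\le Cp$ and $|I_k|\ge\zeta n_t$, it follows that $n_t\fr{\Delta_Z}^2\le C\fr{M}^2$. Finally, \eqref{Equ:AnchorWord} for all $i$, $m$ and $j\in J_m$ gives
\[
\zeta^3p\fr{\Delta_W}^2\le2\fr{M}^2+2n_t\fr{\Delta_Z}^2\le C\fr{M}^2 .
\]
By \eqref{Equ:Sizes}, $\ce_t\le C\fr{M}^2$. Summing over $t$ completes the proof. \qed

\section{Auxiliary Lemmas}

\begin{lem}[Schur multipliers]\label{Lem:Schur}
Let $X\in\br^{n_t\times p}$.
\begin{enumerate}[label=(\alph*)]
\item If $F=\sum_ax_ay_a^\top$, a finite or countable sum, then $\op{X\circ F}\le\op{X}\sum_a\|x_a\|_\infty\|y_a\|_\infty$.
\item If $\Lambda=WA^\top$ with $W\in\cc_{W_t}$ and $A\in\cc_A$, then $\op{(X_{ij}/\lambda_{ij})_{ij}}\le u_a^{-1}(u_a/l_a)^K\op{X}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $X\circ(xy^\top)=\diag(x)X\diag(y)$.

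For (b), put $\varrho=1-l_a/u_a$ and $b_j=\fone-a_j/u_a\in[0,\varrho]^K$. Since $w_i$ is a probability vector, $\lambda_{ij}=u_a(1-\ip{w_i}{b_j})$. In multi-index notation,
\[
\frac{u_a}{\lambda_{ij}}=\sum_{m\ge0}\ip{w_i}{b_j}^m
=\sum_{\alpha\in\mathbb Z_{\ge0}^K}\Big\{\binom{|\alpha|}{\alpha}w_i^\alpha\Big\}\,b_j^\alpha .
\]
The factor in braces is a multinomial probability, hence at most $1$, and $0\le b_j^\alpha\le\varrho^{|\alpha|}$. Now apply (a), using $\sum_\alpha\varrho^{|\alpha|}=(1-\varrho)^{-K}=(u_a/l_a)^K$.
\end{proof}

\begin{lem}[Matrix Bernstein inequality; {\citealp[Theorem 1.6]{tropp2012}}]\label{Lem:Bernstein}
Let $X_1,\dots,X_N$ be independent mean-zero $d_1\times d_2$ random matrices with $\op{X_a}\le B$ almost surely. Suppose that $\op{\sum_a\mathbb EX_aX_a^\top}\le v$ and $\op{\sum_a\mathbb EX_a^\top X_a}\le v$. Then, for all $x\ge0$,
\[
\mathbb P\Big(\Big\|\sum\nolimits_aX_a\Big\|_{op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).
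\]
\end{lem}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{arora2012}
Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. \emph{IEEE Symposium on Foundations of Computer Science}, 1--10.

\bibitem[Bennett(1977)]{bennett1977}
Bennett, G. (1977). Schur multipliers. \emph{Duke Mathematical Journal} 44, 603--639.

\bibitem[Bhojanapalli and Jain(2014)]{bhojanapalli2014}
Bhojanapalli, S. and Jain, P. (2014). Universal matrix completion. \emph{International Conference on Machine Learning}.

\bibitem[Blei and Lafferty(2006)]{blei2006}
Blei, D.~M. and Lafferty, J.~D. (2006). Dynamic topic models. \emph{International Conference on Machine Learning}, 113--120.

\bibitem[Blei et~al.(2003)]{blei2003}
Blei, D.~M., Ng, A.~Y. and Jordan, M.~I. (2003). Latent Dirichlet allocation. \emph{Journal of Machine Learning Research} 3, 993--1022.

\bibitem[Chen and Li(2019)]{chen2019}
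Chen, J. and Li, X. (2019). Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{Journal of Machine Learning Research} 20. arXiv:1711.01742.

\bibitem[Chen and Wainwright(2015)]{chen2015}
Chen, Y. and Wainwright, M.~J. (2015). Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.

\bibitem[Cui and Xu(2026)]{cui2026}
Cui, C. and Xu, G. (2026). Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

\bibitem[Donoho and Stodden(2003)]{donoho2003}
Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? \emph{Advances in Neural Information Processing Systems} 16.

\bibitem[Gao et~al.(2026)]{gao2026}
Gao, H., Ye, H., Nie, Q. and Qu, A. (2026). Dynamic topic modeling with a higher-order hypergraphical representation. arXiv:2605.28269.

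\bibitem[Hofmann(1999)]{hofmann1999}
Hofmann, T. (1999). Probabilistic latent semantic analysis. \emph{Uncertainty in Artificial Intelligence}, 289--296.

\bibitem[Ke and Wang(2024)]{ke2024}
Ke, Z.~T. and Wang, M. (2024). Using SVD for topic modeling. \emph{Journal of the American Statistical Association} 119, 434--449.

\bibitem[Klopp et~al.(2023)]{klopp2023}
Klopp, O., Panov, M., Sigalla, S. and Tsybakov, A.~B. (2023). Assigning topics to documents by successive projections. \emph{The Annals of Statistics} 51, 1989--2014.

\bibitem[Krone and Kubjas(2021)]{krone2021}
Krone, R. and Kubjas, K. (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications} 42, 134--164.

\bibitem[Ma et~al.(2020)]{ma2020}
Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research} 21(4), 1--67.

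\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Vu~Thanh et~al.(2022)]{vuthanh2022}
Vu~Thanh, O., Gillis, N. and Lecron, F. (2022). Bounded simplex-structured matrix factorization: algorithms, identifiability and applications. arXiv:2209.12638.

\bibitem[Wang et~al.(2017)]{wang2017}
Wang, L., Zhang, X. and Gu, Q. (2017). A unified computational and statistical framework for nonconvex low-rank matrix estimation. \emph{Artificial Intelligence and Statistics}. arXiv:1610.05275.

\end{thebibliography}

\end{document}
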